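# Stable Task Grouping in Multi-Task Learning Takes Θ(√T) Partitions but at Most Logarithmic Overlap in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a group of tasks in a common feature space may help some members and harm others. Suppose that several groups are trained separately and that each task uses the best model among the groups containing it. We call the grouping *stable* if no candidate group would lower the risk of all its members. In particular, no task then suffers negative transfer.

For $T$ tasks with arbitrary risks, we prove that there is a stable grouping that fits into $O(\sqrt T)$ partitions and places each task in $O(\log T)$ groups. A randomized algorithm finds it in expected time polynomial in the size of the table of candidate risks. Conversely, $\Omega(\sqrt T)$ partitions can be necessary, and some task may have to join $\Omega(\log T/\log\log T)$ groups. If improvements of at most a fixed $\varepsilon\le 1/20$ are ignored, the worst-case overlap for large $T$ is $\Theta(1/\varepsilon)$, yet $\Omega(T^{1/2-2\varepsilon})$ partitions can still be necessary.

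The lower bounds hold for offset-free Support Vector Machines that learn one kernel combination per group. They use exponentially many base kernels and admit every set of tasks as a candidate.

**Keywords:** Multi-task Learning, Task Grouping, Negative Transfer, Core Stability, Kernel Methods

## 1 Introduction

Multi-Task Learning (MTL) is useful when tasks have something to share, and it can be harmful when they do not. Clustered MTL therefore partitions the tasks and shares information within each part [2, 3]. Yousefi, Georgiopoulos and Anagnostopoulos [1] pursue this idea for Support Vector Machines (SVMs). Their regularizer fuses the kernel weights of different tasks, so that any group may acquire its own feature space and any task may remain alone. They also caution that isolating groups from one another can waste useful relations. Richer structures include several simultaneous partitions [4, 5] and overlapping groups [6, 7].

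These methods optimize an aggregate objective, which may sacrifice some tasks for others. The aims of [1] suggest a stronger requirement. No task should be better off alone, and no set of tasks should be unanimously better off in a feature space of its own. This is core stability, familiar from hedonic games [8] and from models of federated learning [9]. A single partition cannot always achieve it. We ask how much more structure is needed, when groups are trained separately and each task selects its best model, as in [7].

Three lines of work in game theory come closest to an answer.

The first starts from Scarf's lemma [10], which yields a stable *fractional* grouping [11]. Independent rounding of that solution readily gives logarithmic overlap. However, finding it is PPAD-complete [12], and small overlap does not imply few partitions. Rounding such solutions while relaxing capacities is also the approach of [13].

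The second concerns stable committees [14, 15]. With group size as cost, the theorem of Jiang, Munagala and Wang [15] gives a stable grouping of total size $O(T)$. The *average* task therefore needs only constantly many groups. This does not control individual tasks or conflicts between groups.

The third concerns games in which utility can be transferred between players. There the cost of stabilizing a superadditive game is at most a factor $\sqrt T$, and projective planes show that this order is tight [16]. The upper bound uses linear programming duality for payments. One task cannot pay another in accuracy, so it does not apply to MTL.

In this paper we determine the worst-case number of partitions up to a constant factor, and the worst-case overlap up to a factor $\log\log T$.

| Worst case over risk tables | Lower bound | Upper bound |
|---|---|---|
| Partitions, exact stability | $\Omega(\sqrt T)$ | $O(\sqrt T)$ |
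| Overlap, exact stability | $\Omega(\log T/\log\log T)$ | $O(\log T)$ |
| Partitions, tolerance $\varepsilon<1/10$ | $\Omega(T^{1/2-2\varepsilon})$ | $O(\sqrt T)$ |
| Overlap, fixed $0<\varepsilon\le1/20$, large $T$ | $\Omega(1/\varepsilon)$ | $\lceil1/\varepsilon\rceil$ |

Our algorithm borrows the minimax argument of [14] and the quantile rounding of [15]. Its new ingredient is a shrinking fractional cover of the blocking groups, which also absorbs conflicts at heavily used tasks. The lower bounds adapt the projective-plane idea of [16] to higher dimensions and to an exponential budget for accuracy. We then realize the resulting games by SVM training.

Section 2 defines the problem. Section 3 gives the algorithm and two refinements for restricted candidate families. Section 4 contains the lower bounds, and Section 5 concludes. Deferred proofs appear in the Supplementary Materials.

**Notation.** We write $\mathbb N_T=\{1,\dots,T\}$, with $T\ge2$, and $[u]_+=\max\{u,0\}$. For a nonnegative vector $w$ indexed by tasks, $w(S)=\sum_{t\in S}w_t$. The sum of all entries of a nonnegative vector is denoted by $\|\cdot\|_1$. Constants have not been optimized.

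## 2 Formulation

Let $\mathcal G$ be a finite list of nonempty subsets of $\mathbb N_T$, called *candidates*, which includes all singletons. A set may be listed several times, for example with different hyperparameters. Training candidate $S$ gives each member $t\in S$ a risk $R_t(S)\in[0,1]$. These numbers form the *risk table*. The upper bounds assume nothing else about them.

Our main example is the fully fused case of [1], applied to the tasks of $S$ and without offsets. Given feature maps $\phi_1,\dots,\phi_M$, a parameter $C>0$ and $n$ examples per task, the group solves

$$
\min_{\theta\succeq0,\ \|\theta\|_1\le1}\ \min_{\beta}\ \sum_{t\in S}\left(\sum_{m=1}^M\frac{\|\beta_t^m\|^2}{2\theta_m}+C\sum_{i=1}^n\big[1-y_t^if_t(x_t^i)\big]_+\right),
\tag{1}
$$

where $f_t=\sum_m\langle\beta_t^m,\phi_m\rangle$. If $\theta_m=0$, then $\beta_t^m=0$ and the corresponding penalty is zero. In this example $R_t(S)$ is the misclassification probability of $f_t$.

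A *grouping* is a subfamily $\mathcal F\subseteq\mathcal G$. It gives task $t$ the risk

$$
R_t(\mathcal F)=\min\{R_t(G):t\in G\in\mathcal F\},
$$

where an empty minimum is $+\infty$.

**Definition 1.** A candidate $S$ *$\varepsilon$-blocks* $\mathcal F$ if $R_t(S)<R_t(\mathcal F)-\varepsilon$ for every $t\in S$. A grouping is *$\varepsilon$-stable* if no candidate $\varepsilon$-blocks it. When $\varepsilon=0$ we simply say *blocks* and *stable*.

Since singletons are candidates, a stable grouping satisfies $R_t(\mathcal F)\le R_t(\{t\})$ for every task.

**Definition 2.** The *overlap* of $\mathcal F$ is the largest number of its groups containing one task. A *layer* is a family of pairwise disjoint groups. The *depth* of $\mathcal F$ is the least number of layers whose union is $\mathcal F$.

Every layer extends to a partition by adding singletons, and adding groups preserves stability. Depth therefore counts partitions. If each task resides on a machine that serves one group at a time, overlap is the largest workload and depth is the number of synchronous training rounds.

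Choosing a favorite group for each task gives a stable grouping of depth at most $T$. A second elementary bound applies when some tolerance is allowed.

**Proposition 1.** For $\varepsilon>0$, every risk table has an $\varepsilon$-stable grouping of overlap at most $\lceil1/\varepsilon\rceil$.

*Proof.* Start from the empty grouping and add $\varepsilon$-blocking candidates until none remains. The first group containing a task gives it risk at most $1$. Each further one lowers that risk by more than $\varepsilon$. ∎

## 3 The Proposed Cover-Halving Algorithm

**Theorem 1.** Every risk table on $T$ tasks has a stable grouping of depth $O(\sqrt T)$ and overlap $O(\log T)$. Given the table, a randomized algorithm finds such a grouping in expected time polynomial in the size of the table.

Call $w\in\mathbb R_+^T$ a *cover* of a family if $w(S)\ge1$ for each set $S$ in the family. The algorithm maintains a cover of all blocking candidates and halves a bound on its total weight in each phase. Once that bound is below $1$, no blocking candidate can remain.

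For nonnegative weights $x_G$ on candidates, define

$$
x(t)=\sum_{G\ni t}x_G,\qquad x_t(S)=\sum_{G\ni t:\ R_t(G)\le R_t(S)}x_G\quad(t\in S).
$$

Thus $x(t)$ is the fractional workload of $t$, and $x_t(S)$ is the part of it that $t$ finds at least as good as $S$.

**Lemma 1.** Let $w$ cover $\mathcal B\subseteq\mathcal G$, with $\|w\|_1\le W$ and $W>0$. There exist $x\in\mathbb R_+^{\mathcal B}$ and $z\in\mathbb R_+^T$ such that

$$
\|x\|_1\le8W,\qquad x(t)\le512\ \ \forall t,\qquad \|z\|_1\le W/32,
\tag{2}
$$

$$
\sum_{t\in S}\frac{w_t}{w(S)}\,[2-x_t(S)]_+\ \le\ \frac14+z(S)\qquad\forall S\in\mathcal B.
\tag{3}
$$

*Proof.* If $\mathcal B$ is empty, take $z=0$. Otherwise let $g_S(x,z)$ be the left side of (3) minus $z(S)$. Each $g_S$ is continuous and convex on the compact convex set (2). By the minimax theorem, it suffices to show that for every $y\in\mathbb R_+^{\mathcal B}$ with $\|y\|_1=8W$, some $(x,z)$ satisfying (2) has

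$$
\sum_Sy_S\,g_S(x,z)\le2W.
$$

Suppose first that $y(t)>512$ for some $t$. Take $x=0$, and let $z$ put weight $W/32$ on $t$. The sum equals $16W-Wy(t)/32$, which is negative.

Otherwise take $x=y$ and $z=0$. Since $w(S)\ge1$, the sum is at most

$$
\sum_tw_t\sum_{S\ni t}y_S\,[2-y_t(S)]_+.
$$

Fix $t$ and list its groups by increasing risk. Then $y_t(S)$ is at least the partial sum of $y$ up to and including $S$. The inner sum is therefore at most $\int_0^\infty[2-u]_+\,du=2$, and the total is at most $2W$. ∎

The vector $z$ accounts for congestion. Candidates that cannot be handled within the workload limit are charged to $z$ and passed to the next phase. The next lemma turns $x$ into layers.

**Lemma 2.** Suppose that $x$ satisfies (2) and that all sets in $\mathcal B$ have size at most $r$. Put $\Lambda=\min\{8W,512r\}$. One can sample a layer that contains each $G\in\mathcal B$ with probability exactly $x_G/\Lambda$.

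*Proof.* Order the support of $x$ by sampling without replacement, with probabilities proportional to $x$. Let $\nu_G$ be the total weight of the groups meeting $G$, including $G$. By (2), $\nu_G\le\Lambda$. With probability $x_G/\nu_G$, group $G$ precedes every other group that meets it. In that case keep it with probability $\nu_G/\Lambda$. Two intersecting groups cannot both be kept. ∎

**Algorithm 1: Cover halving**

*Input:* a risk table. *Output:* a stable grouping $\mathcal F$.

1. Initialize $\mathcal F=\emptyset$, $W=T$ and $w_t=1$ for all $t$.
2. While $W\ge1$:
   - (a) Put $r=8T/W$. Let $\mathcal B$ consist of the candidates that block $\mathcal F$ and have size at most $r$.
   - (b) Find $(x,z)$ satisfying (2) and (3).
   - (c) For each $t$ with $x(t)\ge1$, let $\tau_t$ be the least $\tau$ such that $\sum_{G\ni t:\,R_t(G)\le\tau}x_G\ge1$.
   - (d) Draw $\lceil3\Lambda\rceil$ independent layers by Lemma 2. Let $U$ consist of the tasks $t$ with $x(t)\ge1$ that belong to no drawn group $G$ with $R_t(G)\le\tau_t$. If $w(U)>W/8$, discard these layers and repeat this step.
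   - (e) Add the drawn groups to $\mathcal F$, and update
   $$
   w_t\leftarrow2w_t\mathbf 1\{t\in U\}+\frac{\lfloor4rz_t\rfloor+1}{r},\qquad W\leftarrow W/2.
   \tag{4}
   $$

### 3.1 Convergence Analysis and Stopping Criterion

We show that, at the start of every phase, $w$ covers all blocking candidates and $\|w\|_1\le W$. This holds initially. Assume that it holds at the start of a phase, so that Lemma 1 applies in step (b).

**Step (d) succeeds with probability at least $1/2$.** A layer contains at most one group through any task. Hence a task with $x(t)\ge1$ obtains risk at most $\tau_t$ from one layer with probability at least $1/\Lambda$. It follows that

$$
\Pr(t\in U)\le(1-1/\Lambda)^{3\Lambda}\le e^{-3}<1/16.
$$

Thus $\mathbb E\,w(U)\le W/16$, and Markov's inequality proves the claim.

**The weight bound halves.** Let $w'$ be the updated vector. Then

$$
\|w'\|_1\le2w(U)+4\|z\|_1+\frac Tr\le\frac W4+\frac W8+\frac W8=\frac W2.
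$$

**The vector $w'$ is a cover.** Let $S$ block the enlarged grouping. It also blocked the previous one. The last term in the update of $w_t$ is at least $\max\{1/r,4z_t\}$. So $w'(S)\ge1$ if $|S|>r$ or $z(S)\ge1/4$.

In the remaining case $S\in\mathcal B$, and the right side of (3) is below $1/2$. Members with $x_t(S)<1$ have $[2-x_t(S)]_+>1$, so they carry less than half of $w(S)$. Every other member has a threshold $\tau_t$, and

$$
\tau_t\le R_t(S)<R_t(\mathcal F),
$$

where $\mathcal F$ is the enlarged grouping. Such a member belongs to $U$. Consequently

$$
w'(S)\ge2w(S\cap U)\ge w(S)\ge1.
$$

This proves the invariant. After $P=\lfloor\log_2T\rfloor+1$ phases we have $\|w\|_1<1$, so the output is stable.

### 3.2 Depth, Overlap and Computational Complexity

**Depth.** A phase adds at most

$$
4\Lambda=4\min\{8W,\ 4096\,T/W\}
$$

layers. The two terms agree at $W_*=\sqrt{512T}$. Since $W$ halves in each phase, the contributions on either side of $W_*$ form a geometric series. The total is at most $128W_*=O(\sqrt T)$. Early phases are cheap because they use small groups. Late phases are cheap because they need few groups.

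**Overlap.** In one trial of step (d), the number of layers containing $t$ is binomial, with mean at most $4x(t)\le2048$. Calling this number $X$, we have $\mathbb E\,2^X\le e^{2048}$. Conditioning on acceptance at most doubles this expectation. These bounds hold given any history. If $L_t$ is the final number of groups containing $t$, then

$$
\mathbb E\sum_t2^{L_t}\le T\,(2e^{2048})^P.
$$

By Markov's inequality, $\max_tL_t=O(\log T)$ with probability at least $1/2$. Otherwise we restart the algorithm.

**Running time.** Conditions (2) and (3) become a linear program after introducing one variable for each positive part. Its size is polynomial in $T$ and $|\mathcal G|$. The rounding in (4) keeps $w$ dyadic, with $O(\log T)$ bits per entry. Each run solves $P$ such programs, and each repetition loop has at most two trials in expectation. This completes the proof of Theorem 1. ∎

The algorithm reads the whole table, which is exponentially large if all subsets are candidates. The risks may be estimated. By Hoeffding's inequality, $\lceil2\varepsilon^{-2}\ln(2T|\mathcal G|/\delta)\rceil$ independent validation examples per task estimate all misclassification rates within $\varepsilon/2$, with probability at least $1-\delta$. A stable grouping for the estimates is then $\varepsilon$-stable for the true risks.

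### 3.3 Restricted Candidate Families

Small candidates allow bounds that do not depend on $T$.

**Theorem 2.** If every candidate has at most $r$ members, there exists a stable grouping of overlap at most $90\ln(2r)$ and depth at most $90r\ln(2r)$.

Depth can also be characterized, up to a logarithm, for any prescribed family $\mathcal S$ of nonempty sets that includes the singletons. For values $v:\mathcal S\to\mathbb R_+$, let $\nu(v)$ be the largest total value of a layer. Let $\nu^*(v)$ be the maximum of $\sum_Sx_Sv(S)$ over $x\succeq0$ with $x(t)\le1$ for all $t$. Put

$$
\rho(\mathcal S)=\sup_{v\ne0}\ \nu^*(v)/\nu(v).
$$

This is the worst multiplicative cost of stability on $\mathcal S$ when utility is transferable.

**Corollary 1.** Consider risk tables whose candidates have member sets in $\mathcal S$, with repetitions allowed. The worst-case minimum depth of a stable grouping lies between $\rho(\mathcal S)$ and $O(\rho(\mathcal S)\log T)$.

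For example, if groups must be connected in a network of treewidth $k$, then $\rho\le k+1$ by [17]. Hence $O((k+1)\log T)$ partitions suffice. Theorem 2 and Corollary 1 are existence statements, and we make no running-time claim for them.

## 4 Lower Bounds Based on Finite Geometry

One might hope that convex kernel learning produces especially orderly risk tables. With enough base kernels, it does not.

**Proposition 2.** Fix $C>0$ and $n\ge1$. For every nonempty $S\subseteq\mathbb N_T$ and every $t\in S$, prescribe an integer $0\le e_t(S)<n/2$. There are $T$ tasks, each uniform on its $n$ training examples, and $2^T-1$ rank-one kernels bounded by $1$, such that Problem (1) has a unique solution for every group $S$, with

$$
R_t(S)=e_t(S)/n\qquad\forall t\in S.
$$

*Proof.* Take distinct inputs $x_t^i$ with arbitrary labels $y_t^i\in\{-1,1\}$, and put $a=\min\{1,C^{-1/2}\}$. Define one scalar feature $\phi_G$ for each nonempty set $G$. It vanishes on tasks outside $G$. For $t\in G$, set

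$$
\phi_G(x_t^i)=\frac{a\,\sigma_{t,G}^i\,y_t^i}{(n-2e_t(G))\,|G|^{1/4}},
$$

where exactly $e_t(G)$ of the signs $\sigma_{t,G}^1,\dots,\sigma_{t,G}^n$ are negative. Then $|\phi_G|\le a\le1$, and

$$
\sum_iy_t^i\phi_G(x_t^i)=a|G|^{-1/4}\,\mathbf 1\{t\in G\}.
$$

Replace $[1-u]_+$ by its lower bound $1-u$ in (1). For fixed $\theta$, the resulting objective has the unique minimizer

$$
\beta_t^G=Ca\theta_G|G|^{-1/4}\,\mathbf 1\{t\in G\},
$$

with value

$$
Cn|S|-\frac{C^2a^2}{2}\sum_G\theta_G\frac{|S\cap G|}{\sqrt{|G|}}.
$$

We have $|S\cap G|/\sqrt{|G|}\le\sqrt{|S|}$, with equality only for $G=S$. The unique optimal $\theta$ therefore puts all its weight on $\phi_S$.

At this solution $|f_t|\le Ca^2\le1$, so every hinge term equals its linear lower bound. It is thus also the unique solution of (1). Finally, $f_t$ is a positive multiple of $\phi_S$ and makes exactly $e_t(S)$ errors. ∎

**Theorem 3.** Let every nonempty set of tasks be a candidate, trained by (1) with any fixed $C>0$. Each of the following holds for some instance with $2^T-1$ rank-one base kernels.

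1. If $T\ge24$ and $0\le\varepsilon<1/10$, every $\varepsilon$-stable grouping has depth at least $T^{1/2-2\varepsilon}/20$.
2. If $k\ge2$ is an integer, $T\ge6(2k)^{2k}$ and $0\le\varepsilon\le1/(10k)$, every $\varepsilon$-stable grouping has overlap at least $k$.

With $\varepsilon=0$, the first part matches the depth in Theorem 1. The second part gives overlap $\Omega(\log T/\log\log T)$, so the constant average workload obtainable from [15] cannot be made a constant maximum workload. For $0<\varepsilon\le1/20$, taking $k=\lfloor1/(10\varepsilon)\rfloor$ matches Proposition 1 up to a constant factor once $T$ is large enough.

These bounds apply even when all risks are known and computation is unlimited. They concern selection among separately trained groups. They do not cover methods that train several levels jointly or combine their predictions.

## 5 Conclusions

For arbitrary risks, one can rule out both negative transfer and every unanimously better candidate group. In the worst case this takes $\Theta(\sqrt T)$ partitions, although no task needs more than $O(\log T)$ memberships. The separation persists at fixed tolerance and occurs for shared-kernel SVMs with exponentially many base kernels. It gives a quantitative reason to limit the number of groups per task rather than the number of partitions.

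One gap remains: for exact stability, our overlap bounds differ by a factor of order $\log\log T$.

## References

1. N. Yousefi, M. Georgiopoulos and G. C. Anagnostopoulos. Multi-task learning with group-specific feature space sharing. arXiv:1508.03329, 2015.
2. L. Jacob, F. Bach and J.-P. Vert. Clustered multi-task learning: A convex formulation. *NIPS*, 2008.
3. Z. Kang, K. Grauman and F. Sha. Learning with whom to share in multi-task feature learning. *ICML*, 2011.
4. W. Zhong and J. Kwok. Convex multitask learning with flexible task clusters. *ICML*, 2012.
5. L. Han and Y. Zhang. Learning multi-level task groups in multi-task learning. *AAAI*, 2015.
6. A. Kumar and H. Daumé III. Learning task grouping and overlap in multi-task learning. *ICML*, 2012.
7. T. Standley, A. Zamir, D. Chen, L. Guibas, J. Malik and S. Savarese. Which tasks should be learned together in multi-task learning? *ICML*, 2020.
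8. A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 2002.
9. K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*, 2021.
10. H. Scarf. The core of an N person game. *Econometrica*, 1967.
11. R. Aharoni and T. Fleiner. On a lemma of Scarf. *Journal of Combinatorial Theory, Series B*, 2003.
12. S. Kintali, L. Poplawski, R. Rajaraman, R. Sundaram and S.-H. Teng. Reducibility among fractional stability problems. *SIAM Journal on Computing*, 2013.
13. T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. *American Economic Review*, 2018.
14. Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 2020.
15. Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *STOC*, 2020.
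16. Y. Bachrach et al. Bounds on the cost of stabilizing a cooperative game. *Journal of Artificial Intelligence Research*, 2018.
17. R. Meir, Y. Zick, E. Elkind and J. Rosenschein. Bounding the cost of stability in games over interaction networks. *AAAI*, 2013.
18. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
19. N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

## Supplementary Materials

Both parts of Theorem 3 follow from one construction.

**Lemma 3.** Let $q$ be prime, let $d\ge2$ be an integer, and let $A\ge2$ be real. Put

$$
H=\frac{q^d-1}{q-1},\qquad N=qH+1,\qquad L=\lfloor\log_A(2H)\rfloor,\qquad n=2L+3.
$$

For every $T\ge3N$ there is a risk table on all nonempty subsets of $\mathbb N_T$, with entries in $\{0,1/n,\dots,(L+1)/n\}$, that has the following property. For $0\le\varepsilon<1/n$, every $\varepsilon$-stable grouping contains more than $q/(2A)$ groups such that any $d$ or fewer of them share a task.

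*Proof.* Consider the $d$-dimensional projective space over $\mathbb F_q$. It has $N$ points and $N$ hyperplanes. Each hyperplane contains $H$ points, each point lies on $H$ hyperplanes, and any $d$ hyperplanes have a common point. Place three tasks at every point: one *main* task and two *tag* tasks. Any remaining tasks are not placed at a point.

**The table.** Call a function $\lambda:\Pi\to\{0,1,2,\dots\}$ on a hyperplane $\Pi$ *admissible* if

$$
\sum_{p\in\Pi}A^{\lambda(p)}\le2H.
\tag{5}
$$

Such a function takes values at most $L$. Since $A^j\ge1+j$ for integers $j\ge0$, its values sum to at most $H$. There are therefore at most $\binom{2H}{H}\le4^H$ admissible functions on $\Pi$. Assign them distinct subsets of the $2H$ tag tasks on $\Pi$.

The *special group* $S(\Pi,\lambda)$ consists of all main tasks on $\Pi$ and the tag tasks assigned to $\lambda$. Its members determine both $\Pi$ and $\lambda$. Give each member at point $p$ the risk $(L-\lambda(p))/n$. In every other group, give all members the risk $(L+1)/n$. Any $d$ or fewer special groups share a main task.

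**A blocking group.** Suppose that $\mathcal F$ contains $\ell\le q/(2A)$ special groups. For each point $p$, let $h(p)$ be one plus the largest value $\lambda(p)$ among those groups whose hyperplane contains $p$. If there is no such group, put $h(p)=0$. Every task $t$ at $p$ then satisfies

$$
R_t(\mathcal F)\ge\frac{L-h(p)+1}{n}.
\tag{6}
$$

By (5),

$$
\sum_p\big(A^{h(p)}-1\big)\le\sum_{S(\Pi,\lambda)\in\mathcal F}\ \sum_{p\in\Pi}A^{\lambda(p)+1}\le2AH\ell\le qH.
$$

A uniformly random hyperplane contains any given point with probability $H/N<1/q$. Hence some hyperplane $\Pi_*$ satisfies

$$
\sum_{p\in\Pi_*}\big(A^{h(p)}-1\big)\le H.
$$

The restriction of $h$ to $\Pi_*$ is therefore admissible. Its special group gives a member at $p$ the risk $(L-h(p))/n$. By (6), every member improves by at least $1/n>\varepsilon$. So $\mathcal F$ is not $\varepsilon$-stable. ∎

### Proof of Theorem 3

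Since $L+1<n/2$, Proposition 2 realizes every table from Lemma 3. It remains to choose parameters.

**Depth.** Take $d=2$ and $A=2T^{2\varepsilon}$. By Bertrand's postulate there is a prime $q$ with

$$
\tfrac12\sqrt{T/6}<q\le\sqrt{T/6}.
$$

Then $3N=3(q^2+q+1)\le6q^2\le T$, and $2H=2q+2\le2\sqrt T$. If $0<\varepsilon<1/10$, this gives

$$
n\le2\log_A(2\sqrt T)+3\le5+\frac1{2\varepsilon}<\frac1\varepsilon.
$$

For $\varepsilon=0$, the condition $\varepsilon<1/n$ is automatic. By Lemma 3, every $\varepsilon$-stable grouping contains more than

$$
\frac q{2A}>\frac{T^{1/2-2\varepsilon}}{8\sqrt6}>\frac{T^{1/2-2\varepsilon}}{20}
$$

pairwise intersecting groups. They must occupy different layers.

**Overlap.** Take $d=A=k$ and a prime $q$ with $2k^2<q\le4k^2$. Then

$$
3N\le6q^k\le6(2k)^{2k}\le T,\qquad 2H\le4q^{k-1}\le q^k\le k^{4k}.
$$

Hence $n\le8k+3<10k$, so $\varepsilon<1/n$. Lemma 3 gives more than $q/(2k)>k$ groups, any $k$ of which share a task. ∎

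### Proof of Theorem 2

We use three published results.

- **Fractional stability [11].** Suppose that each vertex of a finite hypergraph linearly orders its incident edges. There are weights $x\succeq0$ with $x(t)\le1$ for all $t$, such that every edge $S$ has a member $t$ for which the edges ranked at least as high as $S$ have total weight $1$.
- **Beck–Fiala rounding [18].** If each column of a zero-one matrix contains at most $r$ ones, any real vector can be rounded coordinatewise to floors or ceilings so that its product with each row changes by at most $r$.
- **The local lemma [19].** Suppose that each of finitely many events has probability at most $b$ and is mutually independent of all but at most $D$ others. If $eb(D+1)\le1$, then with positive probability none occurs.

Order each task's candidates by risk, breaking ties arbitrarily, and take a fractionally stable $x$. Call $t$ *saturated* if $x(t)=1$. Every candidate $S$ has a saturated member that weakly prefers all of its positive-weight groups to $S$. Any subfamily of the support of $x$ that covers the saturated tasks is therefore stable.

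Round $2rx$ by Beck–Fiala, and regard the resulting integers as numbers of copies. Every task belongs to at most $3r$ copies, and every saturated task belongs to at least $r$. Groups of weight zero receive no copies.

Keep each copy independently with probability $p=\min\{1,5\ln(2r)/r\}$. Call $t$ *bad* if it is saturated and uncovered, or if it belongs to more than $18pr$ kept copies. If $p=1$, no task is bad. Otherwise a Chernoff bound gives

$$
\Pr(t\text{ is bad})\le e^{-pr}+2^{-18pr}\le2(2r)^{-5}.
$$

This event shares random choices with at most $3r(r-1)$ other such events. Since $e\cdot2(2r)^{-5}\cdot3r^2<1$, the local lemma gives an outcome with no bad task.

The resulting grouping is stable and has overlap at most $18pr\le90\ln(2r)$. Each of its groups meets at most $90r\ln(2r)$ groups, counting itself. Greedy coloring gives the depth bound. ∎

### Proof of Corollary 1

**Upper bound.** Write $\rho=\rho(\mathcal S)$, and let $x$ satisfy (2). For any nonnegative values $v$ on the candidates, $\sum_Gv(G)x_G/(512\rho)$ is at most the largest value of a layer. This follows from the definition of $\rho$, after giving each set the largest value among its repetitions.

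The convex hull of the indicator vectors of layers is downward closed in the nonnegative orthant. By separation, it contains $x/(512\rho)$. We may therefore replace the distribution in Lemma 2 by one with $\Lambda=512\rho$. Section 3.1 applies unchanged, and each of the $O(\log T)$ phases adds $O(\rho)$ layers.

**Lower bound.** Fix a nonzero integer-valued $v:\mathcal S\to\mathbb R_+$. For every $S\in\mathcal S$, create one candidate for each division of $v(S)$ into nonnegative integer shares $\pi_t$, $t\in S$. Give member $t$ the risk $1/(1+\pi_t)$.

Let a stable grouping have depth $D$, and let $u_t$ be the largest share it offers to $t$. Then $\sum_tu_t\le D\nu(v)$. Moreover,

$$
\sum_{t\in S}(u_t+1)>v(S)\qquad\forall S\in\mathcal S,
$$

since otherwise some division of $v(S)$ would block. Multiplying by any $x\succeq0$ with $x(t)\le1$ and summing gives $\nu^*(v)\le D\nu(v)+T$.

Scaling $v$ by large integers makes $T/\nu(v)$ tend to zero and preserves $\nu^*(v)/\nu(v)$. Since rational vectors are dense, the worst-case depth is at least $\rho(\mathcal S)$. ∎
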